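# BatchMinHash – Optimal One-Pass Hashing for the (Probability) Jaccard Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProbMinHash computes a signature with $m$ independent components for $n$ weighted elements in one pass with $O(m)$ memory. Its expected time is $O(n+m\log^2m)$ in random order and $O(nm)$ in arbitrary order. Later algorithms reach $O(n+m\log m)$, but revisit their input. We determine the complexity of the one-pass problem. With $O(m)$ memory, the expected time can be reduced to $O(n+m\log m\log\log m)$ in random order and to $O((n+m)\log m)$ in any order. With $O(m\log m)$ memory, it is $O(n+m\log m)$ in any order. These are cases of a general trade-off between time, memory, weight range and error rate. We prove a matching lower bound for all algorithms that derive the hash values of an element from its own supply of random $O(\log m)$-bit words. In particular, the factor $\log\log m$ is unavoidable. We also settle the open question on the correlated ProbMinHash variants: their variance can exceed that of independent sampling, but by at most a factor $m/(m-1)$.

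## 1 Introduction

Similarity search, clustering and duplicate detection compare many pairs of large sets. Minwise hashing [1] makes this affordable by replacing each set $A$ with the signature

$$z_k(A):=\operatorname*{arg\,min}_{d\in A}h_k(d),\qquad k=1,\dots,m. \tag{1}$$

If the hash values are independent with a common continuous distribution, then

$$\hat J:=\frac1m\sum_{k=1}^m\mathbf 1\big(z_k(A)=z_k(B)\big)$$

is an unbiased estimator of the Jaccard similarity $|A\cap B|/|A\cup B|$. We assume $m\ge2$ throughout.

### 1.1 Weights and Streams

For elements with weights $w(d)>0$, P-MinHash [2] uses

$$h_k(d):=E_k(d)/w(d),\qquad E_k(d)\sim\operatorname{Exp}(1)\ \text{independent}. \tag{2}$$

The mean of $\hat J$ is then the probability Jaccard similarity

$$J_P=\sum_{d\in A\cap B}\Bigg(\sum_{d'\in A\cup B}\max\Big(\frac{w_A(d')}{w_A(d)},\frac{w_B(d')}{w_B(d)}\Big)\Bigg)^{-1},$$

and its variance is $J_P(1-J_P)/m$.

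We study the computation of this signature from a stream. Each element arrives once, together with its weight, and the end of the stream is not announced in advance. An algorithm has *error rate* $\varepsilon$ if, on every stream, the expected fraction of output components that differ from (1) is at most $\varepsilon$. Exact algorithms have $\varepsilon=0$.

### 1.2 Related Work

Direct evaluation of (1) takes $O(nm)$ time. Ertl's ProbMinHash [3] generates the hash values of each element in increasing order and stops when they can no longer change the signature. ProbMinHash1 and ProbMinHash2 realize (2) with $O(m)$ memory. In random order their expected time is $O(n+m\log m\log n)$, which is $O(n+m\log^2m)$. In arbitrary order the guarantee is $O(nm)$, attained by ProbMinHash2. ProbMinHash3 and ProbMinHash4 use correlated hash values and showed a smaller variance in experiments.

Two questions are left open in [3]: how much the arrival order affects the running time, and whether the correlated variants are always at least as accurate as P-MinHash. The second had a positive answer for unweighted ProbMinHash4, which corresponds to SuperMinHash [4].

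The best published bound for (2) is the $O(n+m\log m)$ of FastGM [5], [6]. It normalizes by the total weight and sweeps over the elements repeatedly, so the whole input must be available. Stream-FastGM [6] and FastExpSketch [7] treat one element at a time, as ProbMinHash2 does. The bound $O(n+m\log m)$ has also been quoted for streaming sketches of this type, with the caveat that increasing weights lead to $O(nm)$ [8, Sec. 4.3]. Our lower bound shows that, for the signature (1), it cannot hold with $O(m)$ memory even if all weights are equal.

One permutation hashing [9] and fast similarity sketching [10] give up independent components. DartMinHash [11] keeps independence but targets a different weighted similarity.

Our algorithm combines known ingredients. Labeled Poisson points come from [3], rounds scaled by the total weight from [5] and [11], and separately seeded Poisson cells from [11]. Batching has been used to speed up other sketches, for example in [12].

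Most of our work goes into the lower bound. Earlier update-time lower bounds such as [13] count memory accesses of nonadaptive turnstile algorithms. We count accesses to randomness and allow full adaptivity. The proof uses counting in the spirit of asymmetric set disjointness [14], together with reverse hypercontractivity [15].

### 1.3 Applications

The signature (1) with hash values (2) is used for retrieval [2] and for graph embeddings [5]. Our exact algorithm has the same joint output distribution over all inputs, so analyses that rely on independent components remain valid. Equal weights give ordinary MinHash.

### 1.4 Our Contributions

Let $s\ge m$ be the memory budget and $\varepsilon\in[0,1]$. Let the weights lie in $[1,\Delta]$, where $\Delta=\infty$ is allowed. Define

$$\Lambda:=1+\ln\min(m,1/\varepsilon),\qquad N:=\lceil n/s\rceil,\qquad \Psi:=\min\big(N,\,1+\ln(\Delta N)\big).$$

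As in [3] and [5], the upper bound assumes ideal random numbers and unit cost for arithmetic and for drawing a uniform variate.

**Theorem 1.** *BatchMinHash makes one pass, stores $O(s)$ identifiers and numbers, and has error rate $\varepsilon$. It needs to know neither $n$ nor $\Delta$. Its expected time is*

*(a) $O(n+m\Lambda\Psi)$ in every order;*

*(b) $O\big(n+m\Lambda(1+\ln N)\big)$ for arbitrary weights in uniformly random order.*

For exact signatures this compares with earlier work as follows.

| Algorithm | Memory | Random order | Any order |
|---|---|---|---|
| ProbMinHash2 [3] | $O(m)$ | $O(n+m\log^2m)$ | $O(nm)$ |
| FastGM [5] | whole input | $O(n+m\log m)$ | $O(n+m\log m)$ |
| Theorem 1, $s=m$ | $O(m)$ | $O(n+m\log m\log\log m)$ | $O((n+m)\log m)$ |
| Theorem 1, $s=\lceil m\Lambda\rceil$ | $O(m\log m)$ | $O(n+m\log m)$ | $O(n+m\log m)$ |

The third row uses $\ln N\le\ln\Lambda+N/\Lambda$.

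The lower bound holds in the *tape model* of Section 2.3. There, each $b$-bit identifier has its own supply of random $\ell$-bit words, hash values may be derived from these words in any way, and computation is free.

**Theorem 2.** *Fix $\kappa\ge1$. Let $m\le s\le n/100$, $\ell\le\kappa\log_2m$ and $b\ge8\log_2n$. Consider an algorithm in the tape model with memory $s$ and error rate $\varepsilon$ on streams of at most $n$ elements with weights in $[1,\Delta]$. Its expected cost is*

*(a) $\Omega(n+m\Lambda\Psi)$ on some such stream;*

*(b) $\Omega\big(n+m\Lambda(1+\ln N)\big)$ on some unweighted set in uniformly random order.*

*The constants depend only on $\kappa$.*

Lemma 1 implements BatchMinHash in the same model when $\ell\ge\log_2(nm)$. For polynomially long streams, the two theorems therefore match up to constant factors in time and memory. In particular, both bounds in the third row of the table are optimal. Taking $n=\lceil m\ln m\rceil$ in Theorem 2(b) also shows that exact computation in time $O(n+m\log m)$ requires memory $\Omega(m\log m)$, even without weights.

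Our last result answers the variance question of [3].

**Theorem 3.** *For ProbMinHash3 and ProbMinHash4 and all pairs of weighted sets,*

$$\operatorname{Var}(\hat J)\le J_P(1-J_P)/(m-1).$$

*However, there are two-element sets with $\operatorname{Var}(\hat J)>J_P(1-J_P)/m$. They exist for every $m\ge2$ for ProbMinHash4 and for every $m\ge16$ for ProbMinHash3.*

ProbMinHash4 is a Latin hypercube design, so its upper bound is an instance of a theorem of Owen [16]. We extend that bound to ProbMinHash3 and give the counterexamples.

## 2 Methodology

An element processed on arrival competes only with its predecessors, so early elements generate many hash values that are soon overwritten. We delay the elements in a buffer and let a whole batch compete at once.

### 2.1 Point Generation

For an element $d$ and an integer $i\ge0$, the *cell* $(d,i)$ contains a Poisson(1) number of points. They are uniform in $[i,i+1)$ and carry uniform labels from $\{1,\dots,m\}$. All these variates are independent and are generated from the seed $(d,i)$, in constant expected time per cell.

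A point $x$ of $d$ has *value* $x/(m\,w(d))$. Let $h_k(d)$ be the smallest value with label $k$. By Poisson splitting, the values with different labels form independent Poisson processes of rate $w(d)$. Hence (2) holds.

### 2.2 BatchMinHash

Write $w(B)$ for the total weight of a batch $B$.

```
Algorithm 1: BatchMinHash

q[1..m] ← ∞;  z[1..m] ← arbitrary;  W ← 0
for each batch B of s consecutive elements (the last may be shorter):
    W ← W + w(B)
    for r = 1, 2, ...:
        for each d in B:
            for each integer i with (r−1)·mΛw(d)/W ≤ i < r·mΛw(d)/W:
                for each point x in cell (d,i), with label k:
                    h ← x/(m·w(d))
                    if h < q[k]:  q[k] ← h;  z[k] ← d
        if ε > 1/m  or  max_k q[k] < rΛ/W:  break
return z
```

*Proof of Theorem 1.* Only the batch and the two arrays are stored. Let $W_B$ be the value of $W$ while $B$ is processed. After round $r$, every point of $B$ with value below $\tau_r:=r\Lambda/W_B$ has been examined.

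Suppose first that $\varepsilon\le1/m$, so that $\Lambda=1+\ln m$. When the loop stops, no remaining point of $B$ can change a register. By induction, the registers hold the exact minima after each batch. Round $r+1$ is executed only if one of the $m$ minima over the current prefix is at least $\tau_r$. Each minimum is $\operatorname{Exp}(W_B)$, so

$$\Pr(\text{round } r+1\text{ is executed})\le me^{-r\Lambda}=e^{-r}. \tag{3}$$

If $\varepsilon>1/m$, each batch has one round. Let $W_*$ be the final total weight. Since $\Lambda/W_*\le\Lambda/W_B$ for every $B$, all points with value below $\Lambda/W_*$ are examined. A component is therefore wrong with probability at most $e^{-\Lambda}\le\varepsilon$.

Each round opens at most $|B|+m\Lambda w(B)/W_B$ cells, whose contents are independent of the earlier rounds. The stop test costs $O(m)$. By (3) and $mN\le n+m$, the total expected time is

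$$O(n+m\Lambda\Phi),\qquad \Phi:=\sum_B\frac{w(B)}{W_B}\ge1 .$$

Clearly $\Phi\le N$. Every term except the first is at most $\ln\big(W_B/(W_B-w(B))\big)$. These logarithms telescope, and the total weight is at most $\Delta N$ times that of the first batch. Thus $\Phi\le1+\ln(\Delta N)$, which proves (a).

In random order, condition on the set of elements in the first $i$ batches. By symmetry, the $i$-th term has expectation $|B|/((i-1)s+|B|)\le1/i$. Hence $\mathbb E\Phi\le1+\ln N$, which proves (b). ∎

### 2.3 The Tape Model

Every identifier $d\in\{0,1\}^b$ has a *tape* $T_d$ of independent uniform $\ell$-bit words, and different tapes are independent. An address on a tape is a nonempty finite string of words. Reading the word at an address costs the length of that address. A tape thus idealizes a generator seeded with $d$ and also offers random access.

The designer chooses any measurable map $H$ such that $H(T)$ has $m$ independent $\operatorname{Exp}(1)$ components. The target is the signature (1), (2) with $E_k(d):=H_k(T_d)$. We assume nothing else about $H$. In particular, it need not generate hash values in increasing order.

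An algorithm pays one unit per arriving element, plus the cost of its reads. It may read any tape at any time. Computation, temporary workspace, additional random coins and access to all past weights and coins are free.

Between arrivals, the algorithm retains only a bit string $M$, its *state*. It has *memory $s$* if $\mathbb E|M|\le sb$ after every prefix of every admissible stream. When the end is announced, it computes its output from the state, and may read tapes to do so.

**Lemma 1.** *If $\log_2(nm)\le\ell=O(b)$, BatchMinHash can be run in the tape model with memory $O(s)$ and with expected cost bounded as in Theorem 1.*

*Proof.* Obtain all counts, offsets and labels by inversion from uniform variates. Store the base-$2^\ell$ digits of each variate on the tape, at addresses that encode its indices and the position of the digit. Represent a register by the identifier, stream position and indices of its point.

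Every decision compares an increasing affine function of one variate with a constant or with such a function of another variate. Read digits until the outcome is determined. After $u$ digits, both sides are confined to intervals. The shorter interval meets at most two of the $2^{u\ell}$ equally likely positions of the longer one. With $\nu:=nm$, a fixed comparison therefore remains undecided with probability at most $2\nu^{-u}$.

By (3) and the Poisson tail bound, the following holds except with probability $(u\nu)^{O(1)}e^{-u\nu}$: no batch needs more than $u\nu$ rounds, and no cell reachable in those rounds has more than $u\nu$ points. In that case, all comparisons come from a fixed family of size $(u\nu)^{O(1)}$. Consequently, except with probability $(u\nu)^{O(1)}\nu^{-u}$, each step costs $O(u^2)$ and the state has $O(s(b+u\ell))$ bits.

Let $U$ be the least $u\ge1$ for which these two bounds hold. Then $\mathbb EU=O(1)$, which gives the memory bound. The number $Y$ of steps satisfies $\mathbb EY^2\le\nu^{O(1)}$. For a sufficiently large constant $u_0$, Cauchy–Schwarz gives

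$$\mathbb E[YU^2]\le u_0^2\,\mathbb EY+\big(\mathbb EY^2\cdot\mathbb E[U^4\mathbf 1(U>u_0)]\big)^{1/2}=O(\mathbb EY).\qquad∎$$

## 3 Lower Bound

Since the stream may end at any moment, an algorithm must either retain an element or establish that it is unlikely to occur in the current signature. We show that the second option needs many reads and that the first is available for only $O(s)$ elements. This forces a cost of $\Omega(m\Lambda)$ whenever a block of at least $100s$ equal weights doubles the total weight.

The cost of a stream of length $n$ is at least $n$. Both $\Psi$ and $1+\ln N$ are at most $N$, and $mN\le2n$. Theorem 2 is therefore immediate for bounded $\Lambda$. From now on $\Lambda$, and hence $m$, exceeds a sufficiently large constant. Put

$$\alpha:=e^{-\Lambda/4}.$$

Since $\Lambda\le1+\ln m$ and $\varepsilon\le e^{1-\Lambda}$, we have

$$\alpha\ge(em)^{-1/4}\qquad\text{and}\qquad\alpha>\varepsilon. \tag{4}$$

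### 3.1 Excluding an Element

Consider an element with tape $T$ that carries a fraction $p\le1/m$ of the weight of a prefix. Let $Q_k$ be its weight times the smallest $k$-th hash value of the other elements. The $Q_k$ are independent $\operatorname{Exp}((1-p)/p)$ variables and are independent of $T$. The element *wins*, that is, occurs in the signature, if $H_k(T)<Q_k$ for some $k$. Define

$$\lambda:=\frac{mp\Lambda}{4}\le\ln m,\qquad t:=\frac{\lambda}{64\kappa}. \tag{5}$$

A *cylinder* is the set of tapes with prescribed words at finitely many addresses. It is *cheap* if these addresses have total length at most $t$. Given $Q$, it is *safe* if a uniformly random tape from it wins with probability less than $\alpha/4$.

Once its other inputs are fixed, a procedure that reads $T$ is a decision tree. Its leaves are disjoint cylinders, and conditional on the leaf, $T$ is uniform in that cylinder.

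**Lemma 2.** *Let $\lambda\ge256$. Suppose a procedure reads $T$ adaptively, with full knowledge of random data that include $Q$ and are independent of $T$. The probability that it ends in a cheap and safe cylinder is at most $1/4$.*

*Proof.* A cheap cylinder can be described by $\lfloor t\rfloor$ symbols. Each symbol is either blank or consists of an address word, an end-of-address flag and a tape word. The number of cheap cylinders is thus at most

$$(2^{2\ell+1}+1)^t\le2^{4\ell t}\le m^{\lambda/16}. \tag{6}$$

Let

$$P:=\{k:H_k(T)\le\lambda/m\},\qquad R:=\{k:Q_k>\lambda/m\}.$$

The element wins if $P$ meets $R$. Each $k$ lies in $R$ independently with probability at least $e^{-\lambda/(mp)}=\alpha$. The size of $P$ is binomial with mean in $[3\lambda/4,\lambda]$. By Chebyshev's inequality, the event $G:=\{\lambda/2\le|P|\le2\lambda\}$ fails with probability at most $16/\lambda\le1/16$.

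For a cylinder $C$, let

$$A_C:=\{k:\Pr(G,\ k\in P\mid C)\ge m^{-1/2}\}.$$

Then $|A_C|\le2\lambda\sqrt m\le m^{3/4}$. Call $C$ *diffuse* if $\Pr(G,\ P\not\subseteq A_C\mid C)\ge1/2$. Neither definition involves $Q$.

*Cheap leaves are usually diffuse.* Given its size, $P$ is a uniformly random subset. For every fixed $C$, the unconditional probability of $G\cap\{P\subseteq A_C\}$ is therefore at most $(m^{-1/4})^{\lambda/2}$. If $C$ is not diffuse, it follows that

$$\Pr(C)\le2\Pr(C\setminus G)+2m^{-\lambda/8}.$$

Fix the other inputs and sum over the disjoint cheap leaves. By (6), the procedure ends in a cheap cylinder that is not diffuse with probability at most $1/8+2m^{-\lambda/16}$.

*Diffuse cylinders are usually unsafe.* For a diffuse $C$, put

$$y_k:=\Pr\big(G,\ P\not\subseteq A_C,\ \min(P\setminus A_C)=k\ \big|\ C\big).$$

Then $y_k\le m^{-1/2}$ and $\sum_ky_k\ge1/2$. The events defining the $y_k$ are disjoint, so a random tape from $C$ wins with probability at least $\sum_{k\in R}y_k$.

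As a function of $Q$, this is a sum of independent terms in $[0,m^{-1/2}]$ with mean at least $\alpha/2$. By the Chernoff bound, it is below $\alpha/4$ with probability at most $\exp(-\alpha\sqrt m/16)$. By (4)–(6), the probability that any cheap diffuse cylinder is safe is at most

$$\exp\Big(\big(\ln^2m-(m/e)^{1/4}\big)/16\Big).$$

For large $m$, the two bounds add up to at most $1/4$. ∎

### 3.2 Retaining an Element

Fix a sequence of $n$ weights. Choose the identifiers $X_1,\dots,X_n$ uniformly without replacement, independently of tapes and coins. We may assume that the expected cost on this random stream is at most $nm$. Otherwise the bounds of Theorem 2 already hold, because $m\Lambda N\le2nm$.

Fix a prefix length $j$, and let $M$ be the state after $j$ elements. Write $\mathbf T$ for the collection of all tapes, and $\mathbf T^{d\leftarrow T'}$ for the same collection with $T_d$ replaced by $T'$. For a string $\sigma$, let $\operatorname{Out}(\sigma,\mathbf T)$ be the set of at most $m$ identifiers that are output if the stream ends at time $j$ in state $\sigma$. It is empty if the final computation does not halt. The coins are suppressed in this notation.

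For $i\le j$, let $C_i$ be the cylinder of all reads from $T_{X_i}$ up to time $j$, excluding the final computation. Replacing $T_{X_i}$ by any tape in $C_i$ leaves the run up to time $j$ unchanged. Call position $i$ *retained* if

$$\Pr_{T'\in C_i}\big(X_i\in\operatorname{Out}(M,\mathbf T^{X_i\leftarrow T'})\big)\ge\alpha/8 .$$

This definition does not require identifiers to be stored explicitly.

To count the retained positions, we decode their identifiers from the state by perturbing tapes. A *noisy copy* of a tape keeps each word independently with probability $1/4$ and resamples it otherwise. Let $\mathcal Nf(T)$ be the expectation of $f$ at a noisy copy of $T$.

We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [15, Cor. 1.11], with exponents $1/2$ and $-1$ and time $\ln4$. It states that every positive function $f$ on a finite product probability space satisfies

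$$\mathbb E[1/\mathcal Nf]\le(\mathbb E\sqrt f)^{-2}.$$

For an event $F$ on countably many words, apply this to $f=\delta+\Pr(F\mid\text{first }u\text{ words})$. Letting $u\to\infty$ and then $\delta\to0$ gives $\mathbb E[1/\mathcal N\mathbf 1_F]\le\Pr(F)^{-2}$. By Markov's inequality,

$$\Pr\big(\mathcal N\mathbf 1_F\ge\Pr(F)^2/2\big)\ge1/2. \tag{7}$$

**Lemma 3.** *For any threshold $t\le(\ln m)/64$, the expected number of retained positions $i\le j$ with cheap $C_i$ is at most $9s$.*

*Proof.* For a string $\sigma$ and an identifier $d$, let $T'$ be a noisy copy of $T_d$ and define

$$g_\sigma(d):=\Pr_{T'}\big(d\in\operatorname{Out}(\sigma,\mathbf T^{d\leftarrow T'})\big),\qquad\mathcal L(\sigma):=\{d:g_\sigma(d)\ge1/m\}.$$

Let $Z$ be the number of $i\le j$ with $X_i\in\mathcal L(M)$.

*The list contains many retained identifiers.* Condition on the identifiers, the coins, all tapes except $T_{X_i}$, and the leaf $C_i$. This fixes $M$. Suppose that $C_i$ is cheap and $i$ is retained. A noisy copy keeps all words prescribed by $C_i$ with probability at least $4^{-t}\ge m^{-1/32}$. Apply (7) to the remaining words. With conditional probability at least $1/2$,

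$$g_M(X_i)\ge m^{-1/32}\alpha^2/128\ge1/m,$$

where the last step uses (4) and large $m$. The expectation in the lemma is therefore at most $2\,\mathbb EZ$.

*The list is short.* Let $V_d$ be the event that $T_d$ has not been read by time $j$. This event does not depend on $T_d$, and on $V_d$ neither does $M$. A noisy copy of a uniform tape is uniform, so

$$\sum_d\mathbb E[\mathbf 1_{V_d}\,g_M(d)]=\sum_d\Pr\big(V_d,\ d\in\operatorname{Out}(M,\mathbf T)\big)\le m .$$

In expectation, the list thus has at most $m^2$ members whose tapes are unread. At most $nm$ tapes are read in expectation. Hence $\mathbb E|\mathcal L(M)|\le2nm$, and $|\mathcal L(M)|>2n^2m$ has probability at most $1/n$.

*A short list contains few stream elements.* Fix the tapes and coins. Each $\mathcal L(\sigma)$ is now a fixed set, while the identifiers are still uniform. If $|\mathcal L(\sigma)|\le2n^2m$, the probability that it contains at least $u$ of the $X_i$ is at most

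$$(2n^3m/2^b)^u\le2^{-bu/2},$$

because $2n^3m\le n^4\le2^{b/2}$. Take $u=1+4|\sigma|/b$ and sum over all strings $\sigma$. The sum is at most

$$2^{-b/2}\sum_{l\ge0}2^l4^{-l}\le1/n.$$

Thus $Z\le1+4|M|/b$ except with probability $2/n$. Since $Z\le n$, we obtain $\mathbb EZ\le4s+3$. Finally, $2(4s+3)\le9s$ because $s\ge m$ is large. ∎

### 3.3 Hard Streams

A *block* consists of $L\ge100s$ consecutive positions of equal weight that together carry at least half the weight of the prefix ending with them. We charge to a block the arrivals of its elements and all reads from their tapes. Disjoint blocks have disjoint charges.

**Lemma 4.** *The expected charge of a block is at least $m\Lambda/(2048\kappa)$.*

*Proof.* Let the block end at position $j$. Each of its elements carries a fraction $p\in[1/(2L),1/L]$ of the weight of this prefix. Define $\lambda$ and $t$ by (5). If $\lambda<256$, the arrivals alone cost

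$$L\ge\frac1{2p}=\frac{m\Lambda}{8\lambda}>\frac{m\Lambda}{2048}.$$

Let $\lambda\ge256$, and suppose that in expectation at least $L/2$ positions of the block have a cheap cylinder. Apply Lemma 2 to each position, with the run up to time $j$ as the procedure, and then apply Lemma 3. The expected number of positions that are cheap, unsafe and not retained is at least

$$L/2-L/4-9s\ge L/8.$$

For such a position $i$, condition as in the first step of the proof of Lemma 3. The element $X_i$ wins with probability at least $\alpha/4$, but is output with probability less than $\alpha/8$. So with probability at least $\alpha/8$ it is a winner that is missing from the output.

Different missing winners make different components wrong. If the stream ends at $j$, the expected number of wrong components is therefore at least $L\alpha/64>\alpha m>\varepsilon m$. This contradicts the error rate.

Hence more than $L/2$ tapes of the block have read cost above $t$, in expectation. The expected charge is at least

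$$\frac{Lt}{2}=\frac{Lp\,m\Lambda}{512\kappa}\ge\frac{m\Lambda}{1024\kappa}.\qquad∎$$

*Proof of Theorem 2.* Let $L_0:=100s\le n$. We use two weight sequences, each padded to length $n$ with unit weights.

The first has unit weights throughout and blocks of lengths $L_0,2L_0,4L_0,\dots$. It contains

$$\lfloor\log_2(1+n/L_0)\rfloor=\Omega(1+\ln N)$$

disjoint blocks. With random identifiers, it is a random set in uniformly random order. Lemma 4 and averaging over the set give (b).

The second has blocks of length $L_0$ with weights $1,2,4,\dots$. It contains

$$\min\big(\lfloor n/L_0\rfloor,\ 1+\lfloor\log_2\Delta\rfloor\big)=\Omega\big(\min(N,\ln\Delta)\big)$$

disjoint blocks. Since $\Psi\le\min(N,\ln\Delta)+1+\ln N$, one of the two sequences has $\Omega(\Psi)$ blocks. Lemma 4 and averaging over the identifiers give (a). ∎

## 4 Correlated Signatures

We recall ProbMinHash3 and ProbMinHash4 [3] in normalized form. Let $\theta:=1-1/m$. Partition $[0,\infty)$ into consecutive intervals $I_i$ of $\operatorname{Exp}(1)$-probability $p_i$. Each element independently draws one point per interval, from the exponential law restricted to that interval. The points receive labels, and $E_k(d)$ is the first point with label $k$.

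- ProbMinHash3 uses independent uniform labels and $p_i=\theta^{i-1}/m$. All intervals have length $\gamma:=\ln(1/\theta)$.
- ProbMinHash4 uses a uniformly random permutation of the labels and $p_i=1/m$ for $i\le m$.

In both cases the $E_k(d)$ are exchangeable in $k$ and have $\operatorname{Exp}(1)$ marginals.

### 4.1 Running Time

Theorem 1 also holds for these signatures. In round $r$, regenerate each buffered element from its seed, using the lazy shuffle of [3] for ProbMinHash4, and process all intervals that begin below $w(d)\tau_r$. Every interval has length at least $1/m$, so this takes at most $1+rm\Lambda w(d)/W_B$ points. The error bound and (3) use only the marginal distributions and the independence of different elements. The extra factor $r$ is absorbed by (3).

### 4.2 Variance

Fix an element. In ProbMinHash3, labels 1 and 2 first occur at positions $i<j$ with probability $(1-2/m)^{i-1}\theta^{j-i-1}/m^2$. In ProbMinHash4 this probability is $1/(m(m-1))$. Dividing by $p_ip_j$ gives the density of $(E_1,E_2)$ relative to two independent exponentials:

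$$c(x,y)=\theta^{-1}\rho^{\min(i,j)-1}\mathbf 1(i\ne j),\qquad x\in I_i,\ y\in I_j. \tag{8}$$

Here $\rho=1-(m-1)^{-2}$ for ProbMinHash3, $\rho=1$ for ProbMinHash4, and $0^0:=1$.

*Proof of Theorem 3.* **Upper bound.** The operator $Kg(x):=\mathbb E[g(E_2)\mid E_1=x]$ is self-adjoint and preserves the mean. For a square-integrable $g$ of mean zero, let $a_i:=\mathbb E[g(E_1)\mathbf 1(E_1\in I_i)]$. Insert the identity

$$\rho^{\min(i,j)-1}=1-(1-\rho)\sum_{1\le l<\min(i,j)}\rho^{l-1}$$

into (8) and use $\sum_ia_i=0$. This gives

$$\theta\langle g,Kg\rangle=-(1-\rho)\sum_{l\ge1}\rho^{l-1}\Big(\sum_{i>l}a_i\Big)^2-\sum_i\rho^{i-1}a_i^2\le0 .$$

Exchangeability and $\operatorname{Var}\big(\sum_kg(E_k)\big)\ge0$ give $\langle g,Kg\rangle\ge-\|g\|^2/(m-1)$. On functions of mean zero, $K$ is thus negative semidefinite with norm at most $1/(m-1)$.

The collision indicator of component $k$ is a function $f$ of $(E_k(d))_{d\in A\cup B}$, with variance $V:=J_P(1-J_P)$. Let $f=J_P+\sum_{S\ne\emptyset}f_S$ be its orthogonal Hoeffding decomposition. Since the elements are independent, the covariance of two collision indicators is

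$$\sum_{S\neq\emptyset}\langle f_S,K^{\otimes S}f_S\rangle\le\sum_{|S|\ge2}\frac{\|f_S\|^2}{(m-1)^{|S|}}\le\frac V{(m-1)^2}.$$

Therefore

$$\operatorname{Var}(\hat J)\le\frac Vm+\frac{m-1}{m}\cdot\frac V{(m-1)^2}=\frac V{m-1}.$$

**Counterexample.** Give two elements $d,d'$ the weights $(1,1)$ in $A$ and $(1,1+\delta)$ in $B$. Up to a null event, the $k$-th components differ exactly when

$$E_k(d)<E_k(d')<(1+\delta)E_k(d).$$

This has probability $\eta=\delta/(4+2\delta)$. Conditional on it, $E_k(d)$ has density $e^{-2x}(1-e^{-\delta x})/\eta$. As $\delta\to0$, the conditional law of $(E_k(d),E_k(d'))$ therefore converges weakly to that of $(X,X)$, where $X$ has density $4xe^{-2x}$.

Let $Y$ be an independent copy of $X$. The function $c$ is bounded and is continuous away from the interval endpoints, so

$$\lim_{\delta\to0}\frac{\Pr(\text{components 1 and 2 both differ})}{\eta^2}=\mathbb E\,c(X,Y)^2 .$$

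If this limit exceeds 1, then for small $\delta$ all pairs of collision indicators are positively correlated, and $\operatorname{Var}(\hat J)>V/m$.

Let $i$ and $j$ be the indices of the intervals containing $X$ and $Y$. By (8) and Bernoulli's inequality, the limit exceeds 1 if

$$\Pr(i=j)+2(1-\rho)\,\mathbb E[\min(i,j)-1]<1-\theta^2. \tag{9}$$

For ProbMinHash4, Cauchy–Schwarz on each interval with respect to the exponential law gives

$$\Pr(i=j)\le\frac1m\int_0^\infty(4xe^{-x})^2e^{-x}\,dx=\frac{32}{27m}.$$

Since $\rho=1$ and $1-\theta^2\ge3/(2m)$, inequality (9) holds for all $m\ge2$.

For ProbMinHash3, Cauchy–Schwarz with respect to Lebesgue measure gives

$$\Pr(i=j)\le\gamma\int_0^\infty(4xe^{-2x})^2dx=\frac\gamma2.$$

Moreover,

$$\mathbb E[\min(i,j)-1]\le\frac{\mathbb E\min(X,Y)}\gamma=\frac1\gamma\int_0^\infty(1+2x)^2e^{-4x}dx=\frac5{8\gamma}.$$

Put $u:=m-1$, so that $1/(u+\frac12)\le\gamma\le1/u$. The left side of (9) is at most $7/(4u)+5/(8u^2)$. The right side is $(2u+1)/(u+1)^2\ge2/u-3/u^2$. Hence (9) holds for $u>29/2$, that is, for $m\ge16$. ∎

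## 5 Outlook

Theorem 2 assumes that the hash values of an element are determined by its own tape. It remains open whether the bound extends to constructions that share random words among elements. The theorem also concerns independent components only, so it does not limit sketches with correlated components.

Our results are asymptotic, and we have not measured running times. Experiments would be needed to choose the buffer size for a given machine and signature size.

## 6 Conclusion

Batching lowers the one-pass time of ProbMinHash at the same $O(m)$ memory, from $O(n+m\log^2m)$ to $O(n+m\log m\log\log m)$ in random order and from $O(nm)$ to $O((n+m)\log m)$ in arbitrary order. Both bounds are optimal in the tape model, and $\Theta(m\log m)$ memory is necessary and sufficient to reach the offline bound $O(n+m\log m)$. The correlated variants admit the same speedup. Their variance can exceed that of P-MinHash, but never by more than a factor $m/(m-1)$.

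## References

[1] A. Z. Broder, "On the resemblance and containment of documents," *Proc. Compression and Complexity of Sequences*, 1997.

[2] R. Moulton and Y. Jiang, "Maximally consistent sampling and the Jaccard index of probability distributions," arXiv:1809.04052, 2018.

[3] O. Ertl, "ProbMinHash – A class of locality-sensitive hash algorithms for the (probability) Jaccard similarity," *IEEE Trans. Knowl. Data Eng.*, doi:10.1109/TKDE.2020.3021176; arXiv:1911.00675.

[4] O. Ertl, "SuperMinHash – A new minwise hashing algorithm for Jaccard similarity estimation," arXiv:1706.05698, 2017.

[5] Y. Qi, P. Wang, Y. Zhang, J. Zhao, G. Tian, and X. Guan, "Fast generating a large number of Gumbel-Max variables," *Proc. WWW*, 2020; arXiv:2002.00413.

[6] Y. Zhang, P. Wang, Y. Qi, K. Cheng, J. Zhao, G. Tian, and X. Guan, "Fast Gumbel-Max sketch and its applications," arXiv:2302.05176, 2023.

[7] J. Lemiesz, "Efficient framework for operating on data sketches," *PVLDB*, vol. 16, no. 8, pp. 1967–1978, 2023.

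[8] Y. Qi, R. Li, P. Wang, Y. Sun, and R. Xing, "QSketch: An efficient sketch for weighted cardinality estimation in streams," *Proc. KDD*, 2024; arXiv:2406.19143.

[9] P. Li, A. B. Owen, and C.-H. Zhang, "One permutation hashing," *Proc. NIPS*, 2012.

[10] S. Dahlgaard, M. B. T. Knudsen, and M. Thorup, "Fast similarity sketching," *Proc. FOCS*, 2017.

[11] T. Christiani, "DartMinHash: Fast sketching for weighted sets," arXiv:2005.11547, 2020.

[12] J. Alman and H. Yu, "Faster update time for turnstile streaming algorithms," arXiv:1911.01351, 2019.

[13] K. G. Larsen, J. Nelson, and H. L. Nguyen, "Time lower bounds for nonadaptive turnstile streaming algorithms," arXiv:1407.2151, 2014.

[14] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, vol. 57, 1998.

[15] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013; arXiv:1108.1210.

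[16] A. B. Owen, "Monte Carlo variance of scrambled net quadrature," *SIAM J. Numer. Anal.*, vol. 34, 1997.
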